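# The Number of Policies Needed to Serve All Preferences over Many Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, how many policies are needed to serve every preference over $D$ reward functions to within $\varepsilon$. Consider decision processes with $T$ stages, $A$ actions, arbitrary state spaces, and total rewards in $[0,1]$. For $\varepsilon$ below an absolute constant, the worst-case number lies between $\binom{D+\kappa}{\kappa}^{c}$ and $\binom{D+\kappa}{\kappa}$, where $\kappa=\lceil\min\{D,T\ln A\}/\varepsilon^2\rceil$ and $c>0$ is absolute. For fixed $T$, $A$ and $\varepsilon$, it is therefore polynomial in the number of rewards. The upper bound holds even for approximating the entire Pareto front, and for that problem we find the degree of the polynomial up to a factor $1+o(1)$ as $T\ln A$ grows. We give a corresponding approximation for the non-convex functions produced by linear fitted-Q iteration when the regression weights are bounded. Finally, we show that the margin by which an action is dominated can be computed to within $\varepsilon$ by solving $D^{O(T\ln A/\varepsilon^2)}$ single-reward problems. Under the Exponential Time Hypothesis, this exponent is optimal for two actions up to polylogarithmic factors.

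**Keywords:** reinforcement learning, multiple rewards, Pareto front, fitted-Q iteration, preference elicitation

## 1. Introduction

A trial that studies sequences of treatments for a chronic illness usually has few decision points and many outcomes. A patient may be randomized two or three times among a handful of drugs (Murphy, 2005), while the trial records dozens of symptoms, side-effects and measures of daily functioning. Any of these could serve as the reward, and patients disagree about their relative importance.

Lizotte, Bowling and Murphy (2012) proposed solving the decision problem for all weightings of the outcomes at once. Their *inverse preference elicitation* reports the preferences under which each treatment is best, and flags treatments that are never best. They gave exact algorithms for two and three rewards and an outline for more. They also took up a question of Natarajan and Tadepalli (2005): how many weight vectors are needed to obtain all optimal policies to a given accuracy? They left open whether their value functions have simple smooth approximations, and whether preferences can be compressed when rewards are numerous.

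The usual answer is discouraging. The expected outcomes of a policy form a point in a $D$-dimensional cube, and covering that cube at resolution $\varepsilon$ takes about $\varepsilon^{-D}$ points. Convexity reduces the exponent by about half. Counting policies does not help, because with continuous patient information there are infinitely many, even at a single stage.

We show that the exponential dependence disappears once the number of rewards is large relative to the horizon and the accuracy. However much a policy knows about the patient, it makes only $T$ choices among $A$ actions. It can therefore move the distribution of trajectories at most $T\ln A$ nats away from the distribution under uniform randomization. Each outcome on which one policy beats another by $\varepsilon$ accounts for about $2\varepsilon^2$ nats of this budget. It follows that every policy can be matched on *all* outcomes by attending to at most $T\ln A/(2\varepsilon^2)$ of them. We prove that this reasoning gives the right worst-case answer, both for the number of policies and, conditionally and up to polylogarithmic factors in the exponent, for the time needed to detect dominated actions.

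## 2. Existing Bounds, Related Methods, and Our Contributions

Barrett and Narayanan (2008) computed optimal policies for all linear preferences in finite Markov decision processes (MDPs). Lizotte et al. (2012) extended this to linear function approximation. Their bound on the number of linear pieces is exponential in $T$ for two rewards and doubly exponential in general. Roijers et al. (2013) survey the resulting *coverage sets*.

Approximate Pareto sets were studied by Papadimitriou and Yannakakis (2000), and for MDPs by Chatterjee et al. (2006) and Etessami et al. (2008). Their size bounds are exponential in $D$. For linear preferences and fixed $D$, polytope approximation (Dudley, 1974) gives order $\varepsilon^{-(D-1)/2}$. We know of no earlier bound for sequential problems that is both polynomial in $D$ and independent of the state space.

Yang (2026) shows that verifying whether a menu of first actions loses value under some preference is coNP-complete when the horizon and the number of rewards both grow. Wu et al. (2021) and Wang (2026) study a different resource, the number of samples needed to serve all preferences in a finite MDP.

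This paper contributes:

- Matching upper and lower bounds, up to a constant in the exponent, on the number of policies or weight vectors needed, for all $D$, $T$, $A$ and all sufficiently small $\varepsilon$ (Theorems 2, 3 and 6)
- The asymptotically exact degree of growth in $D$ for the Pareto front (Theorem 4), and a horizon-free bound for low-rank dynamics with stagewise bounded rewards (Proposition 5)
- A sparse and a polynomial approximation to linear fitted-Q iteration, with error controlled by the regression weights and independent of $D$ (Theorem 6)
- An algorithm for approximate domination that is polynomial in $D$ for fixed $T$, $A$ and $\varepsilon$, and a nearly matching conditional lower bound (Corollary 7 and Theorem 8)

## 3. Background

We first define the quantities to be bounded, and then describe the earlier techniques on which our proofs draw.

### 3.1 Problem Framework

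A *process* has stages $t=1,\dots,T$, standard Borel state spaces, $A\ge2$ actions, an initial distribution, and transition kernels. The state may contain the whole history. There are $D\ge2$ *basis rewards*, whose expectations form a bounded measurable vector $r_t(s,a)\in\mathbb R^D$. We assume that along every possible trajectory

$$R=\sum_{t=1}^T r_t(s_t,a_t)\in[0,1]^D. \tag{1}$$

This holds, for example, when outcomes are end-of-study percentiles expressed as fractions.

Policies may be randomized and may depend on history. A policy $\pi$ has trajectory law $P^\pi$ and outcome vector $v^\pi=E^\pi R$. A *preference* is a probability vector $\delta\in\mathbb R^D$, and its optimal value is $V(\delta)=\max_\pi\delta\cdot v^\pi$. We write $Q_t(s,a,\delta)$ for the optimal state-action value under the reward $\delta\cdot r_t$.

**Definition 1 (Sufficient and complete lists)** *A list of policies is $\varepsilon$-sufficient if for every preference $\delta$ it contains a policy $\pi'$ with $\delta\cdot v^{\pi'}\ge V(\delta)-\varepsilon$. It is $\varepsilon$-complete if for every policy $\pi$ it contains a policy $\pi'$ with $v^{\pi'}_d\ge v^\pi_d-\varepsilon$ for all $d$.*

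A complete list is an additive approximation of the Pareto front. It is sufficient, and it also contains an $\varepsilon$-optimal policy for every nondecreasing utility of $v^\pi$ that is 1-Lipschitz in the maximum norm.

Let $M_{\rm lin}(D,T,A,\varepsilon)$ be the supremum, over processes, of the length of the shortest sufficient list. Define $M_{\rm Par}(D,T,A,\varepsilon)$ in the same way for complete lists. Throughout,

$$h=T\ln A,\qquad \kappa=\left\lceil\frac{\min\{D,h\}}{\varepsilon^2}\right\rceil,\qquad B(D,k)=\binom{D+k}{k}.$$

The number $B(D,k)$ counts the nonnegative integer vectors of length $D$ with sum at most $k$. It is at most $(D+1)^k$.

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(u'\|u)$ for the relative entropy between Bernoulli laws. For $|x|<1$, define

$$L(x)=\min\{\mathrm{kl}(u+x\,\|\,u):\ u,\,u+x\in[0,1]\}.$$

This is the function in the sharp form of Pinsker's inequality (Fedotov et al., 2003). It satisfies $L(0)=0$ and $L(x)\ge2x^2$. It is convex because $\mathrm{kl}$ is jointly convex. Taking $u=1/2$ shows that $L(x)\sim2x^2$ as $x\to0$.

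### 3.2 Related Approaches

Our upper bounds adapt two known methods.

The first approximates a distribution by repeated exponential tilting, using relative entropy as a potential. It appears in maximum entropy estimation (Dudík et al., 2007), private data analysis (Hardt and Rothblum, 2010), and work on extended formulations (Lee et al., 2015). A tilted trajectory law generally alters the transitions, so no policy realizes it. We use instead the maximum causal entropy policies of Ziebart et al. (2010).

The second is Maurey's method of sparsifying a convex combination by sampling (Pisier, 1981; Althöfer, 1994). Applied directly to a finite MDP, it gives a sparsity that grows with the logarithm of the number of states. Cheng et al. (2015) removed the corresponding logarithm for noise-stable objectives on the simplex, and their work is the closest precedent for Theorem 6 and Corollary 7. We remove it by comparing each policy with uniform randomization, a change of measure familiar from Kearns et al. (1999).

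## 4. Lists of Policies for Many Reward Functions

We first construct a complete list, and then show that its length cannot be substantially reduced. We then turn to low-rank dynamics and to fitted-Q iteration. Proofs appear in Appendix A.

### 4.1 A Complete List: Arbitrary State Spaces

For a weight vector $w\in\mathbb R^D$, replace the maximum in the value backup by a soft maximum. Starting from $U_{T+1}=0$, define

$$
\begin{aligned}
q_t(s,a)&=w\cdot r_t(s,a)+E[U_{t+1}(s_{t+1})\mid s,a],\\
U_t(s)&=\ln\Big(A^{-1}\sum_a e^{q_t(s,a)}\Big),\\
\pi^w_t(a\mid s)&=A^{-1}e^{q_t(s,a)-U_t(s)}.
\end{aligned}\tag{2}
$$

Each $\pi^w$ requires one scalar backward induction. The policy $\pi^0$ is uniform randomization.

**Theorem 2 (A universal set of weights)** *Let $0<\varepsilon<1$, let $\lambda$ be a subgradient of $L$ at $\varepsilon$, and put*

$$k=\lfloor h/L(\varepsilon)\rfloor\le\frac{T\ln A}{2\varepsilon^2}.$$

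*In every process satisfying (1), the $B(D,k)$ policies $\pi^{\lambda z}$, with $z\in\mathbb Z_{\ge0}^D$ and $\sum_d z_d\le k$, form an $\varepsilon$-complete list.*

The weights do not depend on the process, and each involves at most $k$ rewards. The policies do not depend on the initial distribution, so one list is complete for every initial state and every patient population.

### 4.2 The Number of Policies for All $D$, $T$ and $A$

One might hope for a much shorter list by tailoring it to the process, or by serving only linear preferences. In the worst case, these changes gain at most a constant factor in the exponent.

**Theorem 3 (Number of policies)** *There are absolute constants $c,\varepsilon_0>0$ such that for all $D\ge2$, $T\ge1$, $A\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$B(D,\kappa)^{c}\ \le\ M_{\rm lin}(D,T,A,\varepsilon)\ \le\ M_{\rm Par}(D,T,A,\varepsilon)\ \le\ B(D,\kappa).$$

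*In the process giving the lower bound, any function that is within $\varepsilon$ of $V$ and affine on each of a collection of convex pieces covering the simplex also requires at least $B(D,\kappa)^c$ pieces.*

There are thus three regimes.

| Number of rewards | Order of $\ln M_{\rm lin}$ and $\ln M_{\rm Par}$ |
|---|---|
| $D\le h$ | $D\ln(1/\varepsilon)$ |
| $h\le D\le h/\varepsilon^2$ | $D\ln\big(1+h/(D\varepsilon^2)\big)$ |
| $D\ge h/\varepsilon^2$ | $(h/\varepsilon^2)\ln\big(1+D\varepsilon^2/h\big)$ |

The lower bound uses a simple process. Its states are independent across stages, and its Q-functions are exactly linear in an intercept and treatment-by-covariate interactions. A correctly specified linear model, with a number of features that may grow with $D$, therefore does not avoid the bound.

### 4.3 The Degree of the Polynomial

For the Pareto front, even the constant in Theorem 2 is asymptotically correct.

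**Theorem 4 (Degree of growth)** *Fix $0<\varepsilon<1$. As $h=T\ln A\to\infty$,*

$$(1-o(1))\frac{h}{L(\varepsilon)}\le\liminf_{D\to\infty}\frac{\ln M_{\rm Par}}{\ln D}\le\limsup_{D\to\infty}\frac{\ln M_{\rm Par}}{\ln D}\le\frac{h}{L(\varepsilon)}.$$

### 4.4 Long Horizons with Low-Rank Dynamics

We call rewards *stagewise bounded* if $r_t\in[0,\omega_t]^D$ for numbers $\omega_t\ge0$ with $\sum_t\omega_t=1$. Examples are end-of-study outcomes, where $\omega_T=1$, and time averages, where $\omega_t=1/T$.

The dynamics have *rank at most $p$* if, at each stage, the next-state distributions lie in a $p$-dimensional space of signed measures. This includes processes with $p$ states per stage and linear MDPs with $p$ features (Jin et al., 2020).

**Proposition 5 (Horizon-free bound)** *Suppose rewards are stagewise bounded and the dynamics have rank at most $p$. Let $0<\varepsilon<1$ and $k=\lfloor2\ln(2pA)/\varepsilon^2\rfloor$. Every class $\Pi$ of policies contains a list of at most $B(2D,k)$ policies such that each $\pi\in\Pi$ has a member $\pi'$ of the list with $\|v^\pi-v^{\pi'}\|_\infty\le\varepsilon$.*

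The class $\Pi$ need not be convex. It could consist of the deterministic or the interpretable policies. Unlike Theorem 2, this proposition asserts only that the list exists.

### 4.5 Ordinary Backups and Linear Function Approximation

We now return to backups with an ordinary maximum. Let $G_k$ be the set of preferences whose entries are multiples of $1/k$, so that $|G_k|\le D^k$. Given $\delta$, draw $k$ reward indices independently from $\delta$, and let $\delta^{(k)}\in G_k$ be their empirical distribution.

Linear fitted-Q iteration uses $N$ observed trajectories, feature vectors $\phi_{s,a}$, and design matrices $\Phi_t$ of full column rank. It can be written as

$$\hat Q_t(s,a,\delta)=\phi_{s,a}^{\mathsf T}\hat\beta_t(\delta)=\sum_{i=1}^N W_t^i(s,a)\Big[\delta\cdot r_t^i+\max_{a'}\hat Q_{t+1}(s^i_{t+1},a',\delta)\Big], \tag{3}$$

where $\hat Q_{T+1}=0$ and $W_t(s,a)=\phi_{s,a}^{\mathsf T}(\Phi_t^{\mathsf T}\Phi_t)^{-1}\Phi_t^{\mathsf T}$. As Lizotte et al. (2012) observed, these weights can be negative, so $\hat Q_t$ need not be convex in $\delta$.

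Let $\Lambda_t>0$ bound $\|W_t(s,a)\|_1$ over all actions. For $t\ge2$ the bound is required at the observed states, and for $t=1$ at the states of interest. If the observed rewards are stagewise bounded, put

$$\Gamma=\sum_{t=1}^T\omega_t\,\Lambda_1\cdots\Lambda_t.$$

This number does not depend on $D$. For regressions that take weighted averages, including the tabular case, we may take $\Gamma=1$.

**Theorem 6 (Sparse preferences)** *Let $\delta$ be any preference and let $k\ge1$.*

*(a) In every process satisfying (1),*

$$E\sup_\pi\big|(\delta^{(k)}-\delta)\cdot v^\pi\big|\le\sqrt{\min\{D,h\}/k}.$$

*Consequently, any choice of one optimal policy for each preference in $G_{4\kappa}$ is an $\varepsilon$-sufficient list, and $|G_{4\kappa}|\le B(D,\kappa)^4$.*

*(b) If the observed rewards are stagewise bounded, then at every state $s$ of interest,*

$$E\max_a\big|\hat Q_1(s,a,\delta^{(k)})-\hat Q_1(s,a,\delta)\big|\le\Gamma\sqrt{h/k}.$$

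*Both expectations are over $\delta^{(k)}$ only.*

Part (a) and Theorem 3 answer the worst-case form of the question of Natarajan and Tadepalli. For $\varepsilon\le\varepsilon_0$, the number of weight vectors needed is $B(D,\kappa)^{\Theta(1)}$, and a fixed grid attains it.

Part (b) also provides a smooth approximation. Define

$$\tilde\beta(\delta)=\sum_{z\in\mathbb Z_{\ge0}^D,\ \sum_d z_d=k}\ \frac{k!}{\prod_d z_d!}\ \Big(\prod_d\delta_d^{z_d}\Big)\,\hat\beta_1(z/k).$$

This Bernstein polynomial equals $E\hat\beta_1(\delta^{(k)})$. Hence $\phi_{s,a}^{\mathsf T}\tilde\beta(\delta)$ is within $\Gamma\sqrt{h/k}$ of $\hat Q_1(s,a,\delta)$ for all states of interest, actions and preferences simultaneously. The degree needed for a given accuracy does not depend on the number of rewards.

## 5. Dominated Actions

Following Lizotte et al. (2012), an action is *dominated* at a state if no preference makes it optimal there. We measure this by the margin

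$$\mu(s,a)=\max_\delta\Big[Q_1(s,a,\delta)-\max_{a'\ne a}Q_1(s,a',\delta)\Big],$$

which is negative exactly when $a$ is dominated at $s$. Let $\mu_k(s,a)$ be the same maximum taken over $G_k$.

### 5.1 An Algorithm for Arbitrary $D$

**Corollary 7** *In a process satisfying (1), if $k\ge4h/\varepsilon^2$, then $\mu(s,a)-\varepsilon\le\mu_k(s,a)\le\mu(s,a)$ for all $s$ and $a$. Under the assumptions of Theorem 6(b), the same holds for the margins of $\hat Q_1$ at the states of interest if $k\ge4\Gamma^2h/\varepsilon^2$.*

At most $D^k$ single-reward computations therefore give all margins to within $\varepsilon$. For a finite MDP whose description has length $n$, the total time is $n^{O(T\ln A/\varepsilon^2)}$.

The corollary also applies to *global* domination, where the margin is maximized over states as well. Suppose $\hat Q_1$ is affine in a vector of state features, and the states of interest correspond to a polytope of such vectors. For each $\delta\in G_k$, maximizing over states is then a linear program. The largest of the resulting values is within $\varepsilon$ of the global margin.

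### 5.2 Complexity

Theorem 3 shows that lists must be long, but an algorithm could conceivably decide domination without building a list. Our last result rules out a substantial saving. It assumes the Exponential Time Hypothesis (ETH), which states that for some $\gamma>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$ (Impagliazzo and Paturi, 2001).

**Theorem 8 (Hardness of approximate domination)** *Assume ETH. Consider finite two-action MDPs satisfying (1), with description length $n$, and put $x=T/\varepsilon^2$. There is an absolute constant $\zeta$ such that no algorithm distinguishes $\mu(s,a)\ge\varepsilon$ from $\mu(s,a)\le-\varepsilon$ in time $n^{x/\ln^\zeta x}$ for all sufficiently large $x$. This remains true if $T\ge2$ is held fixed, and also if instead $\varepsilon\le1/40000$ is held fixed.*

Thus both the factor $T$ and the factor $\varepsilon^{-2}$ are needed in the exponent, up to polylogarithmic terms. Two stages already suffice for hardness, whereas at a single stage the margin at a given state is the value of a linear program.

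## 6. Discussion and Future Work

### 6.1 Limitations

Our results describe growth rates, and the exponents can be large. With two stages, five treatments and $\varepsilon=0.05$, the bound $h/(2\varepsilon^2)$ is about 640. The resulting list is shorter than a covering of the cube only when $D$ is of the order of a hundred. For two or three rewards and a short horizon, exact methods remain the natural choice. Theorems 3 and 8 show that a much better exponent requires further assumptions.

The guarantees are additive, so they depend on how the rewards are scaled. For least squares, $\Gamma$ may grow exponentially with $T$. Theorem 6(b) concerns the fitted functions and does not account for sampling error or model misspecification.

### 6.2 Open Questions

Theorem 4 identifies the leading constant for complete lists. We have not determined the corresponding constant for linear preferences. We also do not know whether the polylogarithmic loss in Theorem 8 can be removed.

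## 7. Conclusion

At a fixed horizon, number of actions and accuracy, polynomially many policies serve all preferences over $D$ normalized rewards, whatever the state space. The degree of the polynomial is of order $T\ln A/\varepsilon^2$ and cannot be reduced by more than a constant factor. The same quantity bounds the number of rewards that a preference needs to mention. It also bounds the exponent in the time needed to detect approximately dominated actions, and under ETH this bound is nearly optimal for two actions.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

We state the potential argument separately because Proposition 5 also uses it.

**Lemma 9** *Let $R$ be a measurable map into $[0,1]^D$. Let $\mathcal P$ be a family of laws that includes a law $P^w$ for each $w\in\mathbb R^D$. Suppose there is a real function $\Psi$ such that for all $P\in\mathcal P$ and all $w$,*

$$\mathrm{KL}(P\|P^w)=\mathrm{KL}(P\|P^0)-w\cdot E_PR+\Psi(w)<\infty. \tag{4}$$

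*Let $\lambda$ be a subgradient of $L$ at $\varepsilon\in(0,1)$. Then for each $P\in\mathcal P$ there is $z\in\mathbb Z^D_{\ge0}$ with $\sum_dz_d\le\mathrm{KL}(P\|P^0)/L(\varepsilon)$ and $E_{P^{\lambda z}}R_d\ge E_PR_d-\varepsilon$ for all $d$.*

**Proof** Since $L(\varepsilon)>L(0)$, we have $\lambda>0$. Fix $w$ and $d$, and put $w'=w+\lambda e_d$, $u=E_{P^w}R_d$ and $u'=E_{P^{w'}}R_d$.

Apply (4) to the law $P^{w'}$, once at $w'$ and once at $w$. Subtracting gives

$$\Psi(w')-\Psi(w)=\lambda u'-\mathrm{KL}(P^{w'}\|P^w).$$

Apply the data processing inequality to a coin that lands heads with probability $R_d$. This gives

$$\mathrm{KL}(P^{w'}\|P^w)\ge\mathrm{kl}(u'\|u)\ge L(u'-u)\ge L(\varepsilon)+\lambda(u'-u-\varepsilon).$$

Hence $\Psi(w')-\Psi(w)\le\lambda(u+\varepsilon)-L(\varepsilon)$. By (4), for every $P\in\mathcal P$,

$$\mathrm{KL}(P\|P^{w'})-\mathrm{KL}(P\|P^w)\le\lambda\,(u+\varepsilon-E_PR_d)-L(\varepsilon).$$

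Start at $w=0$. As long as some $d$ has $E_{P^w}R_d<E_PR_d-\varepsilon$, add $\lambda e_d$ to $w$. Each step lowers the nonnegative quantity $\mathrm{KL}(P\|P^w)$ by at least $L(\varepsilon)$. The procedure therefore stops within $\mathrm{KL}(P\|P^0)/L(\varepsilon)$ steps. ∎

To prove the theorem, let $\mathcal P$ be the set of trajectory laws of policies, and let $P^w$ be the law of $\pi^w$. All policies share the same transitions, so

$$\frac{dP^\pi}{dP^0}=\prod_{t=1}^T A\,\pi_t(a_t\mid\text{history})\le e^h. \tag{5}$$

In particular, $\mathrm{KL}(P^\pi\|P^0)\le h$. By (2),

$$\ln\frac{dP^w}{dP^0}=\sum_t\big[q_t(s_t,a_t)-U_t(s_t)\big],$$

which is bounded. Under any policy $\pi$,

$$E^\pi q_t(s_t,a_t)=w\cdot E^\pi r_t(s_t,a_t)+E^\pi U_{t+1}(s_{t+1}).$$

The expectation of the sum therefore telescopes to $w\cdot v^\pi-\Psi(w)$, where $\Psi(w)=EU_1(s_1)$. This proves (4), and Lemma 9 gives the theorem. ∎

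### A.2 Proof of Theorem 3

**Upper bound.** If $h\le D$, apply Theorem 2. If $h>D$, divide $[0,1]^D$ into $\lceil1/\varepsilon\rceil^D$ cubes of side at most $\varepsilon$. Keep one policy for each cube that contains an outcome vector. This list is complete, and

$$\lceil1/\varepsilon\rceil^D\le(1+\kappa/D)^D\le B(D,\kappa).$$

For the lower bound we need a function whose curvature does not deteriorate with dimension.

**Lemma 10** *Let $X$ be uniform on $[-1,1]^m$ and put $F(x)=E|X\cdot x|$. There is an absolute constant $c_0>0$ such that any nonzero, nonnegative vectors $x,y$ at angle $\theta$ satisfy*

$$F(x)+F(y)-F(x+y)\ge c_0\,\theta^2\min\{\|x\|_2,\|y\|_2\}.$$

**Proof** We may assume $0<\theta\le\pi/2$. The left side equals

$$2E\big[\min\{|X\cdot x|,|X\cdot y|\}\,\mathbf 1\{(X\cdot x)(X\cdot y)<0\}\big].$$

Let $Z$ be the projection of $\sqrt3X$ onto the plane spanned by $x$ and $y$. It is log-concave, with mean zero and identity covariance. Any such density in the plane is bounded below by a positive absolute constant on the disc of radius $1/9$ about the origin (Lovász and Vempala, 2007, Theorem 5.14).

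The two inner products have opposite signs on a sector of angle $\theta$. Take the middle half of this sector, restricted to radii between $1/18$ and $1/9$. Its area is a constant multiple of $\theta$. On it, both $|Z\cdot x|/\|x\|_2$ and $|Z\cdot y|/\|y\|_2$ are at least $\sin(\theta/4)/18$. Integrating over this region proves the lemma. ∎

**The process.** Put

$$g=\min\{T\lfloor\log_2A\rfloor,\lfloor D/2\rfloor\},\qquad m=\lfloor D/g\rfloor.$$

Then $g\ge\min\{D,h\}/3$, $m\ge2$ and $D\le2gm$. Form $g$ groups of $m$ rewards, and set any remaining rewards to zero. Assign at most $\lfloor\log_2A\rfloor$ groups to each stage.

For each group $j$ assigned to a stage, the state at that stage displays a fresh vector $X^j$, uniform on $[-1,1]^m$. The action selects a sign $\sigma_j$ for each such group. Surplus actions are duplicates. Reward $d$ of group $j$ pays $(1+\sigma_jX^j_d)/2$ at this stage and zero at all other stages. Thus (1) holds.

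Write $\delta_{(j)}$ for the part of $\delta$ in group $j$. For preferences supported on the groups,

$$V(\delta)=\frac12+\frac12\sum_{j=1}^gF(\delta_{(j)}).$$

Define

$$J(\delta,\delta')=V(\delta)+V(\delta')-2V\big((\delta+\delta')/2\big).$$

If one policy is $\varepsilon$-optimal for both preferences, then $J\le2\varepsilon$. If $V$ is within $\varepsilon$ of an affine function on a convex set containing both, then $J\le4\varepsilon$. It therefore suffices to find $B(D,\kappa)^c$ preferences with $J>4\varepsilon$ for every pair.

**A packing.** Choose $b$ disjoint blocks of $q$ coordinates in each group, and let $\ell=gb$ be the total number of blocks. Let $\mathcal X$ be a set of at least two probability vectors in $\mathbb R^q$. Suppose each has at most two nonzero entries, and that their pairwise Euclidean distances are at least $\alpha$.

A Hamming ball of radius $\ell/8$ in $\mathcal X^\ell$ has at most $2^{0.55\ell}|\mathcal X|^{\ell/8}\le|\mathcal X|^{3\ell/4}$ elements. Greedy selection therefore gives at least $|\mathcal X|^{\ell/4}$ words that differ pairwise in more than $\ell/8$ positions. Turn each word into a preference by placing its letters in the blocks and dividing by $\ell$. Distinct words give

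$$\|\delta-\delta'\|_2^2\ge\frac{\alpha^2}{8\ell}.$$

Consider a group in which $x=\delta_{(j)}$ and $y=\delta'_{(j)}$ differ. Both vectors have norm at most $1/(g\sqrt b)$. Every point on the line through them has coordinate sum $1/g$ and at most $4b$ nonzero entries. Every such point, including $x$ and $y$, thus has norm at least $1/(2g\sqrt b)$.

Computing the area of the triangle $0,x,y$ in two ways gives $\sin\theta\ge g\sqrt b\,\|x-y\|_2/2$. By Lemma 10,

$$F(x)+F(y)-F(x+y)\ge\frac{c_0}{8}\,g\sqrt b\,\|x-y\|_2^2.$$

Summing over groups, and using the homogeneity of $F$, gives

$$J(\delta,\delta')\ge c_1\alpha^2/\sqrt b$$

for an absolute constant $c_1\in(0,1]$.

Set $\varepsilon_0=c_1/5$ and $Y=(c_1/(5\varepsilon))^2\ge1$. We have found $|\mathcal X|^{\ell/4}$ preferences with pairwise $J\ge5\varepsilon$, provided that

$$bq\le m\qquad\text{and}\qquad b\le\alpha^4Y. \tag{6}$$

**Choice of parameters.** We have $\kappa\le4g/\varepsilon^2\le CgY$ for an absolute positive integer $C$. We use that $B$ is symmetric and nondecreasing in each argument, and that $B(i,j)\le(e(1+i/j))^j$.

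Suppose first that $m\ge2Y$. Take $b=\lfloor Y\rfloor$ and $q=\lfloor m/b\rfloor\ge2$. Let $\mathcal X$ consist of the $q$ unit vectors, with $\alpha=1$. Then (6) holds, $D\le4\ell q$ and $\kappa\le2C\ell$. Hence

$$B(D,\kappa)\le(e(1+2q))^{2C\ell}\le|\mathcal X|^{8C\ell}.$$

Suppose instead that $m<2Y$. Take $b=\lfloor m/2\rfloor$, $q=2$ and $z=\lfloor(Y/b)^{1/4}\rfloor\ge1$. Let

$$\mathcal X=\{(i/z,\,1-i/z):i=0,\dots,z\},\qquad\alpha=1/z.$$

Then (6) holds, $D\le6\ell$ and $\kappa\le C\ell(z+1)^4$. Hence

$$B(D,\kappa)\le\big(e(1+C(z+1)^4)\big)^{6\ell}\le|\mathcal X|^{C'\ell}$$

for an absolute constant $C'$.

In both cases $|\mathcal X|^{\ell/4}\ge B(D,\kappa)^c$ for an absolute $c>0$. ∎

### A.3 Proof of Theorem 4

The upper bound follows from Theorem 2.

For the lower bound, fix $\eta\in(0,1)$. By the definition of $L$ and continuity of $\mathrm{kl}$, there are $u,u'$ with

$$0<u<u+\varepsilon<u'<1,\qquad\mathrm{kl}(u'\|u)\le(1+\eta)L(\varepsilon).$$

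Put $\xi=(u'-u-\varepsilon)/2$ and $j=\lfloor(1-\eta)h/\mathrm{kl}(u'\|u)\rfloor$.

The initial state displays independent Bernoulli($u$) variables $Y_{l,d}$, one for each of the $e^h$ action sequences $l$ and each reward $d$. Later states retain this array and the actions taken so far. At the last stage, the sequence $l$ that was played earns $R_d=Y_{l,d}$.

For a set $I$ of $j$ rewards, let $\pi_I$ play the first sequence, in a fixed order, that maximizes $\sum_{d\in I}Y_{l,d}$. By Cramér's theorem, a given sequence has sum at least $u'j$ with probability

$$e^{-j\,\mathrm{kl}(u'\|u)-o(j)}\ge e^{-(1-\eta)h-o(h)}.$$

The $e^h$ sums are independent, so the maximum is at least $u'j$ with probability $1-o(1)$. By symmetry among the members of $I$, for all sufficiently large $h$,

$$v^{\pi_I}_d\ge u+\varepsilon+\xi\qquad\text{for every }d\in I.$$

The threshold on $h$ does not depend on $D$. A complete list must therefore contain, for each $I$, a policy whose outcome is at least $u+\xi$ throughout $I$.

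Now let $\pi$ be any policy, and let $\chi_l$ indicate that it plays $l$. Then

$$v^\pi_d-u=\sum_lE[\chi_l(Y_{l,d}-u)].$$

For fixed $l$, the variables $Y_{l,d}-u$ are orthogonal and have $L^2$ norm at most one. By Bessel's inequality, each $l$ contributes a vector of Euclidean norm at most one. Thus $\|v^\pi-u\mathbf1\|_2\le e^h$, and at most $K=e^{2h}/\xi^2$ coordinates of $v^\pi$ reach $u+\xi$.

Each policy consequently serves at most $K^j$ sets $I$, so $M_{\rm Par}\ge\binom Dj/K^j$. Since $K$ does not depend on $D$,

$$\liminf_{D\to\infty}\frac{\ln M_{\rm Par}}{\ln D}\ge j\ge\frac{1-\eta}{1+\eta}\cdot\frac h{L(\varepsilon)}-1.$$

As $\eta$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 5

We use a barycentric spanner (Awerbuch and Kleinberg, 2008), as in coverability bounds for low-rank MDPs (see Xie et al., 2023).

At stage $t$, the laws of $s_t$ under all policies form a bounded subset of a space of dimension at most $p$. From this set choose a basis of its span whose determinant, in absolute value, is at least half the supremum over such bases. By Cramer's rule, every law in the set has coefficients of absolute value at most two in this basis. Every such law is therefore at most $2p\,\nu_t$, where $\nu_t$ is the average of the basis laws.

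Draw a stage $\tau$ with probabilities $\omega_t$, independently of the trajectory. For this proof, let $P^\pi$ denote the law of $(\tau,s_\tau,a_\tau)$. Let $P^0$ draw $\tau$ in the same way, then a state from $\nu_\tau$, then a uniform action. We have $dP^\pi/dP^0\le2pA$, so $\mathrm{KL}(P^\pi\|P^0)\le\ln(2pA)$.

Put

$$\tilde R=\big(r_\tau/\omega_\tau,\ \mathbf1-r_\tau/\omega_\tau\big)\in[0,1]^{2D}.$$

Its mean under $P^\pi$ is $(v^\pi,\mathbf1-v^\pi)$. Define $P^w$ by $dP^w/dP^0=\exp(w\cdot\tilde R-\Psi(w))$, where $\Psi$ normalizes the density. The family of all $P^\pi$ and all $P^w$ satisfies (4).

Apply Lemma 9 with accuracy $\varepsilon/2$, noting that $L(\varepsilon/2)\ge\varepsilon^2/2$. The two halves of $\tilde R$ give inequalities in both directions. Every $v^\pi$ thus lies in one of $B(2D,k)$ maximum-norm balls of radius $\varepsilon/2$. From each ball that contains the outcome vector of a policy in $\Pi$, keep one such policy. ∎

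### A.5 Proof of Theorem 6

Write $\xi=\delta^{(k)}-\delta$. For fixed $x\in[0,1]^D$, the quantity $\xi\cdot x$ is a centered average of $k$ independent variables in $[0,1]$. Hoeffding's lemma gives, for $\lambda>0$,

$$E_\xi\,e^{\lambda|\xi\cdot x|}\le2e^{\lambda^2/(8k)}. \tag{7}$$

Let $Z$ be a function of $\xi$ and a trajectory. Suppose that for each fixed trajectory, $Z$ is a convex combination of terms $|\xi\cdot x|$ with $x\in[0,1]^D$. By convexity, $Z$ also satisfies (7). By Jensen's inequality and (5), for each fixed $\xi$,

$$\exp\Big(\lambda\sup_\pi E^\pi Z\Big)\le\sup_\pi E^\pi e^{\lambda Z}\le e^h\,E^{\pi^0}e^{\lambda Z}.$$

Take expectations over $\xi$ and apply Jensen's inequality again. Since $h\ge\ln2$,

$$E_\xi\sup_\pi E^\pi Z\le\inf_{\lambda>0}\Big(\frac{h+\ln2}{\lambda}+\frac\lambda{8k}\Big)=\sqrt{\frac{h+\ln2}{2k}}\le\sqrt{\frac hk}. \tag{8}$$

**Part (a).** Apply (8) with $Z=|\xi\cdot R|$. We also have $|\xi\cdot v^\pi|\le\|\xi\|_1$ and

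$$E\|\xi\|_1\le\sum_d\sqrt{\delta_d/k}\le\sqrt{D/k}.$$

Together these prove the stated inequality.

For $k=4\kappa$, some $\delta'\in G_k$ therefore satisfies $|(\delta'-\delta)\cdot v^\pi|\le\varepsilon/2$ for all $\pi$. Any policy optimal for $\delta'$ is then $\varepsilon$-optimal for $\delta$. Finally, a multiset of $4\kappa$ indices is a union of four multisets of $\kappa$ indices, so $|G_{4\kappa}|\le B(D,\kappa)^4$.

**Part (b).** Let $\Delta_t(s)=\max_a|\hat Q_t(s,a,\delta^{(k)})-\hat Q_t(s,a,\delta)|$. By (3),

$$\Delta_t(s)\le\max_a\sum_i|W^i_t(s,a)|\,\Big(|\xi\cdot r^i_t|+\Delta_{t+1}(s^i_{t+1})\Big). \tag{9}$$

Define an auxiliary process starting at the given state. At stage $t$, after action $a$ in state $s$, it draws an index $i$ with probability $|W^i_t(s,a)|/\Lambda_t$. It then records $x_t=r_t^i$ and moves to $s^i_{t+1}$. With the remaining probability it enters an absorbing state, and records the zero vector from that stage on. This process does not depend on $\xi$, and (5) holds for it.

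After multiplication by $\Lambda_1\cdots\Lambda_{t-1}$, the right side of (9) is the Bellman backup of this process with stage reward $\Lambda_1\cdots\Lambda_t|\xi\cdot x_t|$. Backward induction gives

$$\Delta_1(s)\le\Gamma\sup_\pi E^\pi Z,\qquad Z=\sum_{t:\,\omega_t>0}\frac{\omega_t\Lambda_1\cdots\Lambda_t}{\Gamma}\,\Big|\xi\cdot\frac{x_t}{\omega_t}\Big|.$$

The coefficients sum to one and $x_t/\omega_t\in[0,1]^D$, so (8) applies. ∎

### A.6 Proof of Corollary 7

Clearly $\mu_k\le\mu$. Fix $s$ and $a$, and let $\delta$ attain $\mu(s,a)$.

Each $Q_1(s,a',\delta)$ is the maximum of $\delta\cdot v^\pi$ over policies that start at $s$ with action $a'$. Theorem 6(a), applied with initial state $s$, therefore gives $\delta'\in G_k$ at which all action values at $s$ change by at most $\varepsilon/2$. The bracket defining the margin changes by at most $\varepsilon$. For $\hat Q_1$, use Theorem 6(b) in the same way. ∎

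### A.7 Proof of Theorem 8

A 2-CSP has variables taking values in an alphabet $\Sigma$. Each constraint lists the allowed pairs of values for two distinct variables. We use the following result.

**Theorem 11 (Bafna, Karthik C. S. and Minzer, 2025)** *Assume ETH. For every $\gamma>0$ there is $\zeta_0>0$ with the following property. No algorithm running in time $|\Sigma|^{k/\log^{\zeta_0}k}$ for all large $k$ can decide whether a 2-CSP with $k$ variables and $O(k)$ constraints is satisfiable, or whether every assignment satisfies at most a fraction $\gamma$ of its constraints.*

Put $\theta=1/64$ and $\gamma=\theta^5/8$. Take such an instance, with $m_0$ constraints. We may assume that every constraint allows at least one pair and that every variable occurs in a constraint.

Let $g$ and $b$ be positive integers with $m=gb^2\ge\max\{m_0,k\}$. They are chosen at the end of the proof. Repeat the constraints as evenly as possible until there are $m$ of them. In the unsatisfiable case, every assignment now satisfies at most a fraction $2\gamma=\theta^5/4$. Divide the constraints into $g$ groups of size $b^2$.

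**Rewards and a consistency map.** Introduce one basis reward for each constraint $e$ and each pair that $e$ allows. For a vector $\delta$, use the following notation:

- $\delta_e$ is the part of $\delta$ belonging to $e$, and $w_e$ is the sum of its entries.
- For a variable $v$ of $e$ and $c\in\Sigma$, $y_{e,v}(c)$ is the sum of the entries of $\delta_e$ that assign $c$ to $v$.
- $\bar y_v$ is the average of $y_{e,v}$ over the constraints containing $v$.

Define a linear map $H$ as follows. The part $(H\delta)_e$ consists of the number $w_e-m^{-1}\sum_{e'}w_{e'}$ and the two vectors $y_{e,v}-\bar y_v$ for the variables $v$ of $e$. Each column of $H$ has $\ell_1$ norm at most six: at most two from the first kind of entry, and at most two from each variable.

For a vector $x$ whose coordinates are assigned to constraints, write $x_{(j)}$ for its part in group $j$, and put

$$\|x\|_*=\sum_{j=1}^g\|x_{(j)}\|_2,\qquad F(x)=\sum_{j=1}^gE|\sigma\cdot x_{(j)}|.$$

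Here $\sigma$ is a vector of 4-wise independent uniform signs, drawn from a sample space of polynomial size that can be constructed in polynomial time (Alon et al., 1986). We have $E(\sigma\cdot y)^2=\|y\|_2^2$ and $E(\sigma\cdot y)^4\le3\|y\|_2^4$. Hölder's inequality then gives

$$\|x\|_*/\sqrt3\le F(x)\le\|x\|_*. \tag{10}$$

**The MDP.** Let $T=g+1$. The initial state has two actions, $a$ and $a'$, leading to separate branches. Associate the matrix $C=I$ with the first branch and $C=450H$ with the second.

At stage $j+1$ of either branch, the state displays a fresh sign vector $\sigma$, and the action is a sign $\pm$. Basis reward $d$ pays $\pm\sigma\cdot(Ce_d)_{(j)}$, where $e_d$ is the $d$th unit vector. In addition, action $a'$ pays $0.4/b$ in every basis reward. Thus

$$Q_1(s,a,\delta)-Q_1(s,a',\delta)=F(\delta)-450F(H\delta)-0.4/b. \tag{11}$$

Every total basis reward has absolute value at most $2701$. Dividing all rewards by $6000$ and adding $1/2$ at the first stage enforces (1). We analyze (11) before this rescaling.

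**Satisfiable case.** For each constraint, put weight $1/m$ on the pair selected by a fixed satisfying assignment. Then $H\delta=0$ and $\|\delta\|_*=gb/m=1/b$. By (10), the quantity (11) is at least $(1/\sqrt3-0.4)/b>0.15/b$.

**Unsatisfiable case.** We claim that every preference satisfies

$$\|\delta\|_*\le\frac1{4b}+257\,\|H\delta\|_*. \tag{12}$$

Put $\eta=b\|H\delta\|_*$. The Cauchy–Schwarz inequality within each group gives $\sum_e\|(H\delta)_e\|_2\le\eta$.

Call a constraint $e$ *heavy* if some entry of $m\delta_e$ is at least $\theta$. We bound the fraction of heavy constraints in three steps.

1. By Markov's inequality, at most a fraction $2\eta/\theta$ of the constraints have $m\|(H\delta)_e\|_2>\theta/2$.

2. We have $\sum_v\deg(v)\,m\|\bar y_v\|_1=2m$. Hence at most a fraction $2\theta$ of the constraints contain a variable with $m\|\bar y_v\|_1>1/\theta$.

3. Give each variable the list $\{c:m\bar y_v(c)\ge\theta/2\}$. Assign values independently and uniformly from these lists, arbitrarily when a list is empty. Consider a heavy constraint not counted in steps 1 or 2. Both values of its heavy pair appear in the respective lists, and both lists have size at most $2/\theta^2$. The constraint is therefore satisfied with probability at least $\theta^4/4$. No assignment satisfies more than a fraction $\theta^5/4$, so these constraints form a fraction at most $\theta$.

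The heavy fraction is thus at most $3\theta+2\eta/\theta$.

Obtain $\tilde\delta$ from $\delta$ by scaling each $\delta_e$ down, if necessary, to have sum $1/m$. Since $\sum_ew_e=1$,

$$\|\delta_e-\tilde\delta_e\|_2\le(w_e-1/m)_+\le\|(H\delta)_e\|_2.$$

It follows that $\|\delta-\tilde\delta\|_*\le\|H\delta\|_*$.

Moreover, $\|m\tilde\delta_e\|_2^2$ is always at most one, and it is at most $\theta$ when $e$ is not heavy. Therefore

$$b\|\tilde\delta\|_*\le b\sqrt g\,\|\tilde\delta\|_2=\Big(\frac1m\sum_e\|m\tilde\delta_e\|_2^2\Big)^{1/2}\le\Big(4\theta+\frac{2\eta}\theta\Big)^{1/2}\le\frac14+256\eta.$$

The triangle inequality now gives (12). Since $257\sqrt3<450$, inequalities (10) and (12) show that (11) is at most $-0.15/b$ for every preference.

**Running time.** After rescaling, the margin of $a$ is at least $1/(40000b)$ in the satisfiable case and at most $-1/(40000b)$ otherwise.

If $T$ is fixed, take $g=T-1$, the smallest admissible $b$, and $\varepsilon=1/(40000b)$. If $\varepsilon$ is fixed, take $b=\lfloor1/(40000\varepsilon)\rfloor$ and the smallest admissible $g$. In both cases $m=\Theta(k)$ and $x=T/\varepsilon^2=\Theta(k)$.

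The MDP can be constructed in time $(k|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log k)}$, which also bounds its description length $n$. An algorithm running in time $n^{x/\ln^\zeta x}$ would therefore decide the 2-CSP in time $|\Sigma|^{O(k/\log^{\zeta-1}k)}$. For $\zeta=\zeta_0+2$, this contradicts Theorem 11. ∎
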